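\documentclass[a4paper,11pt]{article}
\usepackage[margin=26mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rmin}{r_{\min}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\lmax}{\ell_{\max}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\EE}{\mathcal{E}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}

\title{Worst-case loss of order $\sqrt N$ derivatives in the $N$-shape\\ CLD-to-PSD problem with proportional growth rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

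\begin{abstract}
We study the stability of recovering the Particle Size Distributions (PSDs) of $N$ families of spheroids from their common cumulative Chord Length Distribution (CLD), in the crystallization model of Brivadis and Sacchelli. The aspect ratios are known and distinct. The growth rates are known, positive, size-independent and proportional to each other. We prove an observability inequality with an explicit loss of $\beta$ derivatives, which is optimal when the size range is wide enough. For spheres mixed with one other shape, $\beta=2$. The loss is not bounded uniformly in the number of shapes: we construct mixtures with $\beta\geq(3+\lfloor\sqrt N\rfloor)/2$, and we prove that every mixture has $\beta\leq1+\sqrt{N+1/4}$. The worst case is found exactly for $N\leq5$. Under the same condition on the size range, $\beta$ determines the best rate of any inversion method on Sobolev balls, and the worst-case rate of Back and Forth Nudging (BFN) for initial errors of regularity at most $\beta$.
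\end{abstract}

\noindent{\bf Keywords:} Particle Size Distribution, Chord Length Distribution, spheroid particles, degree of ill-posedness, Back and Forth Nudging.

\section{Introduction}

In-line laser probes monitor a crystallization process by recording chords of the suspended particles. The Particle Size Distribution (PSD) must then be computed from the Chord Length Distribution (CLD), and the result depends on the shape assumed for the crystals \cite{agimelen}. When several polymorphs are present, the probe returns a single CLD for all of them. How accurately can their PSDs be separated?

Brivadis and Sacchelli \cite{BS1} modeled the crystals as spheroids, and proposed to separate $N$ shapes by following the CLD while the particles grow. They proved observability for spheres mixed with one prolate shape, assuming proportional growth rates and $H^2$ distributions that vanish at the maximal size. In \cite{BS2}, they treated two spheroidal shapes and some size-dependent growth laws, under a geometric condition. Both results concern two shapes and are qualitative. They give the convergence of the Back and Forth Nudging (BFN) algorithm \cite{AB,RTW} through the theory of \cite{haine,BASG}, but no rate. Exact observability is known to fail \cite{BASG,BS2}. In stereology, chords of spheroids under other sampling rules were studied in \cite{kellerer}, and plane sections are known not to determine a general mixture of prolate and oblate spheroids \cite{cruz}. We know of no stability estimate for the dynamical problem.

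In this paper, we show how far the observability theorem of \cite{BS1} can be made quantitative. Throughout, the aspect ratios are distinct, and the growth rates are positive, size-independent and proportional. In section~\ref{sec:model}, we define by linear algebra an exponent $\beta$ such that the cumulative CLD controls the PSDs in $H^{-\beta}$. No smaller exponent works if the size range satisfies the width condition \eqref{R}. For the pair of shapes of \cite{BS1}, $\beta=2$, which is the same loss as for a single spheroidal shape.

One might therefore hope that separating shapes costs a bounded number of derivatives. Our main result (section~\ref{sec:res}) is that it does not. The largest exponent $\beta_N$ among mixtures of $N$ shapes satisfies
\[
\frac{3+\lfloor\sqrt N\rfloor}{2}\leq\beta_N\leq1+\sqrt{N+\tfrac14}.
\]
The reason is that each spheroid leaves two moving singularities in the CLD, one for each semi-axis. With $m$ equatorial speeds and $m$ polar speeds, $m^2$ shapes share only $2m$ singularities, and these can be cancelled to an order proportional to $m$. In section~\ref{sec:limits}, we draw the consequences for arbitrary inversion methods and for the BFN algorithm.

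Several of our tools are classical. Viewing size unfolding as a multiplicative deconvolution is usual in stereology (see, \emph{e.g.}, \cite{JJV}). Zeros are counted as in the theory of Chebyshev systems \cite{KS}. Lower order terms are removed by the compactness--uniqueness argument of Bardos, Lebeau and Rauch \cite{BLR}, and stability is turned into rates as in \cite{EHN}.

\paragraph{Notations.} For a bounded open interval $J$ and $s\in\R$, $H^s(J)$ is the space of restrictions to $J$ of elements of $H^s(\R)$, with the quotient norm. The space $\widetilde H^s(J)$ consists of the elements of $H^s(\R)$ supported in $\bar J$. Both families are interpolation scales, and $\widetilde H^s(J)$ is the dual of $H^{-s}(J)$ \cite[Section 4]{CHM}. The order of vanishing of a function $h$ at $v$ is $\ord_vh$, with $\ord_v0=\infty$. We write $x_+=\max(x,0)$ and $\ii=\sqrt{-1}$. The constants in $\lesssim$ and $\asymp$ may depend on all fixed parameters, including $N$.

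\section{From the crystallization model to the loss exponent}\label{sec:model}

\subsection{Population balance and measurement}

We follow \cite[Section 4]{BS1}. Fix $0<\rmin<\rmax$ and pairwise distinct aspect ratios $\eta_1,\dots,\eta_N>0$. A crystal of shape $i$ and radius $r$ has semi-axes $(r,r,\eta_ir)$. The PSDs solve
\[
\partial_t\psi_i+g_iG(t)\,\partial_r\psi_i=0\qquad\text{on }(0,t_{\max})\times(\rmin,\rmax),
\]
where $g_i>0$, and $G$ is positive and $C^1$ on $[0,t_{\max}]$. We take $\int_0^tG$ as the new time, which replaces $L^2$ norms by equivalent ones, and call $T>0$ the new horizon. Then
\[
\psi_i(t,r)=\psi_{0,i}(r-g_it),\qquad \psi_0\in X=\prod_{i=1}^NL^2(J_i;\R),\qquad J_i=(\rmin-g_iT,\rmax).
\]
The part of $\psi_0$ above $\rmin$ describes the seeds, and the part below $\rmin$ describes the unknown nucleation. We set $H^s=\prod_iH^s(J_i)$ and $\widetilde H^s=\prod_i\widetilde H^s(J_i)$. We do not impose the condition $\psi_i(t,\rmax)=0$ of \cite{BS1}, but the states used in our lower bounds satisfy it.

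Let $\lmax=2\rmax\max(1,\eta_1,\dots,\eta_N)$ and $Y=L^2((0,T)\times(0,\lmax))$. The measurement is the cumulative CLD $Q=\obs\psi_0\in Y$ given by
\begin{equation}\label{eq:Q}
Q(t,\ell)=\sum_{i=1}^N\int_{\rmin}^{\rmax}k_i(\ell,r)\psi_i(t,r)\dd r,
\qquad
k_i(\ell,r)=1-\mathbb E\Big(1-\frac{\ell^2}{4r^2W_i^2}\Big)_+^{1/2}.
\end{equation}
Here
\[
W_i^{-2}=\frac{\cos^2\phi}{\cos^2\theta+\eta_i^2\sin^2\theta}+\sin^2\phi,
\]
and $(\phi,\theta)$ are the spherical coordinates of a uniform point on the sphere. Thus a spheroid of radius $r$ is measured like a sphere of random radius $rW_i$.

It is convenient to replace the radius by the \emph{age} $\tau=r/g_i$. Set
\[
F_i(\tau)=g_i\psi_{0,i}(g_i\tau),\qquad \tau_i^-=\rmin/g_i,\qquad\tau_i^+=\rmax/g_i,\qquad K_i(\ell,y)=k_i(\ell,g_iy),
\]
so that
\begin{equation}\label{eq:age}
Q(t,\ell)=\sum_{i=1}^N\int_{\tau_i^-}^{\tau_i^+}K_i(\ell,y)F_i(y-t)\dd y.
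\end{equation}
We identify $\psi_0$ with $F$, since their Sobolev norms are equivalent. Optimality will be proved under the width condition
\begin{equation}\label{R}\tag{R}
\frac{\rmin}{\min_ig_i}+T<\frac{\rmax}{\max_ig_i}.
\end{equation}
It says that crystals of all shapes with a common age can stay inside the size range during $[0,T]$. It holds as soon as $\rmax$ is large enough.

\subsection{From spheroid geometry to high-frequency cancellations}

We call $a_i=g_i$ the \emph{equatorial speed} and $c_i=\eta_ig_i$ the \emph{polar speed} of shape $i$. Let $V$ be the set of all these speeds. In this subsection we use only that the pairs $(a_i,c_i)$ are distinct.

\paragraph{Step 1: Computing the law of the equivalent radius.}
Let $\nu_i$ be the law of $g_iW_i$. For a sphere, it is the Dirac mass at $a_i$. For $w,c>0$, define
\begin{equation}\label{eq:E}
\EE(w,c)=\int_0^{\pi/2}\sqrt{w^2\cos^2\vartheta+c^2\sin^2\vartheta}\dd\vartheta
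=w^2\int_0^\infty\frac{(1+c^2x^2)^{1/2}}{(1+w^2x^2)^{3/2}}\dd x .
\end{equation}
The two expressions are related by $wx=\tan\vartheta$.

\begin{lemma}\label{lem:law}
If $\eta_i\neq1$, then $\nu_i$ is carried by the open interval between $a_i$ and $c_i$, on which
\[
\nu_i(\mathrm dw)=\gamma_i\,\frac{\EE(w,c_i)}{\sqrt{|w^2-a_i^2|}}\,\frac{\mathrm dw}{w},
\qquad \gamma_i=\frac{2a_i}{\pi\sqrt{|c_i^2-a_i^2|}}.
\]
\end{lemma}

\begin{proof}
By scaling, assume $g_i=1$, and drop the index. If $(n_x,n_y,n_z)$ is the uniform point on the sphere, then
\[
W^2-1=\frac{(\eta^2-1)n_x^2}{1+(\eta^2-1)n_y^2}.
\]
Write $|n_x|=u$ and $|n_y|=\sqrt{1-u^2}\sin\varphi$. The variables $u$ and $\varphi$ are independent, and uniform on $(0,1)$ and $(0,\pi/2)$. For fixed $\varphi$, the equation $W=w$ gives
\[
u^2=\frac{w^2-1}{\eta^2-1}\cdot\frac{\cos^2\varphi+\eta^2\sin^2\varphi}{\cos^2\varphi+w^2\sin^2\varphi}.
\]
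This is a bijection from the interval between $1$ and $\eta$ onto $(0,1)$, and
\[
\Big|\frac{\partial u}{\partial w}\Big|=\frac{w}{\sqrt{(\eta^2-1)(w^2-1)}}\,
\frac{(\cos^2\varphi+\eta^2\sin^2\varphi)^{1/2}}{(\cos^2\varphi+w^2\sin^2\varphi)^{3/2}}.
\]
Average over $\varphi$, set $x=\tan\varphi$ and use \eqref{eq:E}.
\end{proof}

\paragraph{Step 2: Measuring cancellations.}
Up to a constant, the density of $\nu_i$ is a function of $(w,a_i)$ times a function of $(w,c_i)$. Shapes that share a speed therefore share one factor, and cancellations are read on the other. Let $\epsilon_i$ be the sign of $\eta_i-1$. For $\lambda\in\C^N$, $v\in V$ and $w$ near $v$, set
\[
A_{\lambda,v}(w)=\sum_{i:\ a_i=v\neq c_i}e^{-\ii\pi\epsilon_i/4}\gamma_i\lambda_i\,\EE(w,c_i),
\qquad
B_{\lambda,v}(w)=\sum_{i:\ c_i=v\neq a_i}\frac{\epsilon_i\gamma_i\lambda_i}{\sqrt{|w^2-a_i^2|}}.
\]
Set $\beta(\lambda)=3/2$ if $\lambda_i\neq0$ for some spherical shape $i$. Otherwise, set
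\[
\beta(\lambda)=\min_{v\in V}\min\Big\{2+\ord_vA_{\lambda,v},\ \frac52+\ord_vB_{\lambda,v}\Big\}.
\]
The \emph{loss exponent} of the mixture is
\begin{equation}\label{eq:beta}
\beta=\max_{\lambda\in\C^N\setminus\{0\}}\beta(\lambda).
\end{equation}
It depends only on the $\eta_i$ and the $g_i$. It is finite by the next lemma.

\begin{lemma}\label{lem:cheb}
If the sum defining $A_{\lambda,v}$ or $B_{\lambda,v}$ has exactly $d\geq1$ nonzero terms, then it vanishes at $v$ to order at most $d-1$.
\end{lemma}

\begin{proof}
We differentiate with respect to $w^2$. The derivative of order $l$ of $|w^2-a_i^2|^{-1/2}$ at $v$ is $|v^2-a_i^2|^{-1/2}(v^2-a_i^2)^{-l}$ times a nonzero constant depending only on $l$. The $a_i$ in the sum $B_{\lambda,v}$ are distinct, so a Vandermonde determinant settles this case.

For $A_{\lambda,v}$, take real or imaginary parts and relabel. It suffices to treat $\sum_{i=1}^dz_i\EE(w,c_i)$, with distinct $c_i$ and real $z_i$ not all zero.

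We first claim that, for $\sigma\in\frac12+\mathbb Z$, a nontrivial real combination of the $d$ functions $(1+c_i^2y)^\sigma$ has at most $d-1$ zeros in $y>0$. This is clear if only one coefficient is nonzero. Otherwise, divide by $(1+c_1^2y)^\sigma$ and differentiate, to get
\[
\sigma(1+c_1^2y)^{-\sigma-1}\sum_{i\geq2}z_i(c_i^2-c_1^2)(1+c_i^2y)^{\sigma-1}.
\]
The claim follows by induction and Rolle's theorem.

Hence $S(x)=\sum_iz_i(1+c_i^2x^2)^{1/2}$ has at most $d-1$ positive zeros. If the order of vanishing were at least $d$, then \eqref{eq:E} would give
\[
\int_0^\infty\frac{S(x)}{(1+v^2x^2)^{3/2}}\Big(\frac{x^2}{1+v^2x^2}\Big)^l\dd x=0,\qquad 0\leq l\leq d-1.
\]
The function $x^2/(1+v^2x^2)$ is strictly increasing, so some polynomial of degree at most $d-1$ in this function has the sign of $S$ almost everywhere. This contradicts these identities.
\end{proof}

\paragraph{Step 3: Taking the Mellin transform.}
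For $\re z>0$, \eqref{eq:Q} gives
\begin{equation}\label{eq:mellin}
\int_0^\infty(1-K_i(\ell,y))\,\ell^{z-1}\dd\ell=M(z)\,y^z\int w^z\nu_i(\mathrm dw),
\qquad M(z)=2^{z-1}\frac{\Gamma(\frac z2)\Gamma(\frac32)}{\Gamma(\frac{z+3}2)}\neq0.
\end{equation}
For $\lambda\in\C^N$ and $\omega\geq0$, set
\[
\Phi_\lambda(\omega)=\big|M(\tfrac12-\ii\omega)\big|\sum_{i=1}^N\lambda_i\int w^{1/2-\ii\omega}\nu_i(\mathrm dw).
\]

\begin{lemma}\label{lem:symbol}
We have $\Phi_\lambda(\omega)=\sum_{v\in V}v^{-\ii\omega}b_{\lambda,v}(\omega)$, where each $b_{\lambda,v}$ is smooth in $\omega$ and linear in $\lambda$. As $\omega\to+\infty$, it has an asymptotic expansion in the powers $\omega^{-3/2},\omega^{-2},\omega^{-5/2},\dots$, which can be differentiated term by term. For $\lambda\neq0$, the first power that occurs for some $v$ is $\omega^{-\beta(\lambda)}$.
\end{lemma}

\begin{proof}
We use the following expansion \cite[Section 2.8]{erdelyi}. For $h\in C_c^\infty(\R)$, $0<\sigma\leq1$ and $\epsilon=\pm1$,
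\begin{equation}\label{eq:erd}
\int_{\epsilon y>0}|y|^{\sigma-1}h(y)e^{-\ii\omega y}\dd y\sim e^{-\ii\pi\epsilon\sigma/2}\sum_{l\geq0}\frac{\Gamma(l+\sigma)}{l!}(-\ii)^lh^{(l)}(0)\,\omega^{-l-\sigma}.
\end{equation}
It can be differentiated, because $\partial_\omega$ replaces $h$ by $-\ii yh$.

Split the integrals in $\Phi_\lambda$ by a smooth partition of unity indexed by $V$, whose element $v$ equals $1$ near $v$. In the piece $v$, set $w=ve^y$ and factor out $v^{-\ii\omega}$. By Lemma~\ref{lem:law}, there are four kinds of terms.
\begin{itemize}
\item A sphere of speed $v$ contributes the constant $\lambda_i\sqrt v$.
\item The shapes with $a_i=v\neq c_i$ fall under \eqref{eq:erd} with $\sigma=1/2$ and $\epsilon=\epsilon_i$. They produce the powers $\omega^{-l-1/2}$. The coefficients are nonzero multiples of the Taylor coefficients at $y=0$ of $A_{\lambda,v}(w)$ times the smooth positive function $(wy/(w^2-v^2))^{1/2}$.
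\item The shapes with $c_i=v\neq a_i$ fall under \eqref{eq:erd} with $\sigma=1$ and $\epsilon=-\epsilon_i$. They produce the powers $\omega^{-l-1}$. The coefficients are nonzero multiples of the Taylor coefficients of $B_{\lambda,v}(w)\sqrt w\,\EE(w,v)$.
\item The other shapes have a smooth density on this piece, and contribute $O(\omega^{-\infty})$.
\end{itemize}
The three families of powers are disjoint. Finally, by Stirling's formula, $|M(\frac12-\ii\omega)|$ has a differentiable expansion in the powers $\omega^{-3/2-l}$, with a positive first coefficient.
\end{proof}

For an $\R^N$-valued finite measure $f$ with compact support in $(0,\infty)$, define
\[
Pf(t,\ell)=\sum_{i=1}^N\int\big(1-K_i(\ell,t+\tau)\big)f_i(\mathrm d\tau),\qquad t\in(0,T),\ \ell>0.
\]
This function is bounded and has bounded support. We write $\|Pf\|$ for its $L^2$ norm. Suppose that $f=\sum_j\lambda^jh_j$ is real, with $\lambda^j\in\C^N$ and $h_j\in C_c^\infty((0,\infty);\C)$. Then \eqref{eq:mellin} and the Mellin--Plancherel formula give
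\begin{equation}\label{eq:planch}
\|Pf\|^2=\frac1\pi\int_0^T\!\!\int_0^\infty\Big|\sum_j\Phi_{\lambda^j}(\omega)\int(t+\tau)^{1/2-\ii\omega}h_j(\tau)\dd\tau\Big|^2\dd\omega\dd t.
\end{equation}

\subsection{The observability inequality}

The exponent \eqref{eq:beta} is the number of derivatives lost in the inversion.

\begin{theorem}\label{th:loss}
Let $\eta_1,\dots,\eta_N>0$ be distinct, let $g_1,\dots,g_N>0$ and let $T>0$.
\begin{enumerate}
\item[(i)] There exists $C$ such that $\|\psi_0\|_{H^{-\beta}}\leq C\|\obs\psi_0\|_Y$ for all $\psi_0\in X$.
\item[(ii)] If \eqref{R} holds, this inequality fails for every exponent smaller than $\beta$. It already fails for smooth states with no nucleation and with $\psi_i(t,\rmax)=0$ at all times.
\end{enumerate}
\end{theorem}

Part (ii) is proved in section~\ref{sec:osc}, and part (i) in appendix~\ref{app}.

\section{Resonant mixtures for the multi-shape problem}\label{sec:res}

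Suppose that there is at least one non-spherical shape, and that the non-spherical shapes have pairwise distinct rates $g_i$. Then each $A_{\lambda,v}$ has at most one term, so $\beta=2$. This covers spheres mixed with one other shape, whatever their rates. A larger loss requires coincidences between speeds, which we call \emph{resonances}.

Let $\beta_N$ be the largest value of $\beta$ over all choices of $N$ distinct aspect ratios and $N$ positive rates. Adding a shape cannot decrease $\beta$, since $\lambda$ can be extended by zero.

\begin{theorem}\label{th:main}
For every $N\geq1$,
\begin{equation}\label{eq:main}
\frac{3+\lfloor\sqrt N\rfloor}2\leq\beta_N\leq1+\frac{\lfloor\sqrt{4N+1}\rfloor}2.
\end{equation}
More precisely, let $m=\lfloor\sqrt N\rfloor$. For all $\eta_1>1$, $g_1>0$ and $\varrho>1$, the prolate mixture
\begin{equation}\label{eq:example}
\eta_i=\eta_1\varrho^{\,i-1},\qquad g_i=g_1\varrho^{-((i-1)\bmod m)},\qquad1\leq i\leq N,
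\end{equation}
has $\beta\geq(m+3)/2$. The upper bound in \eqref{eq:main} is attained for $N\leq5$, so that
\[
\beta_1=2,\qquad\beta_2=\beta_3=5/2,\qquad\beta_4=\beta_5=3.
\]
\end{theorem}

The proof uses the following restatement of the definition. If $\lambda$ vanishes on spherical shapes and $n\geq0$ is an integer, then $\beta(\lambda)\geq2+n/2$ if and only if
\begin{equation}\label{eq:cond}
\ord_vA_{\lambda,v}\geq\lceil n/2\rceil\quad\text{and}\quad\ord_vB_{\lambda,v}\geq\lfloor n/2\rfloor\qquad\text{for all }v\in V.
\end{equation}

\subsection{Construction of the lower bound}

In \eqref{eq:example}, keep the first $m^2$ shapes and write $i-1=j+ml$ with $0\leq j,l<m$. Then
\[
a_i=g_1\varrho^{-j},\qquad c_i=\eta_1g_1\varrho^{\,ml}.
\]
There are only $m$ equatorial speeds and $m$ polar speeds. For $n=m-1$, condition \eqref{eq:cond} is therefore a homogeneous linear system of
\[
m\lceil n/2\rceil+m\lfloor n/2\rfloor=m(m-1)
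\]
equations in $m^2$ unknowns. It has a nonzero solution $\lambda$, and $\beta\geq\beta(\lambda)\geq(m+3)/2$.

\subsection{Proof of the upper bound}

We may assume that $\beta=2+n/2$ with $n\geq0$. Take $\lambda\neq0$ with $\beta(\lambda)=\beta$, and call a shape \emph{active} if $\lambda_i\neq0$. No sphere is active.

Pick an active shape. By \eqref{eq:cond} and Lemma~\ref{lem:cheb}, at least $\lceil n/2\rceil+1$ active shapes have its equatorial speed. Their polar speeds are pairwise distinct. By the same argument, each of these polar speeds belongs to at least $\lfloor n/2\rfloor+1$ active shapes. Hence
\[
N\geq(\lceil n/2\rceil+1)(\lfloor n/2\rfloor+1)\geq\frac{(n+2)^2-1}4.
\]
This gives $n+2\leq\lfloor\sqrt{4N+1}\rfloor$, which is the upper bound in \eqref{eq:main}.

\subsection{Mixtures of at most five shapes}

One non-spherical shape gives $\beta=2$. For two prolate shapes with the same rate, \eqref{eq:cond} with $n=1$ is one equation in two unknowns, so $\beta\geq5/2$. It remains to find four shapes with $\beta\geq3$. Counting equations is no longer enough, and the aspect ratios must be tuned.

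For $g,u,d>0$, take the equatorial speeds $p_1=g$, $p_2=ge^{-d}$ and the polar speeds $q_1=ge^u$, $q_2=ge^{u+2d}$. The four pairs $(p_j,q_l)$ are prolate, with distinct aspect ratios $e^u,e^{u+d},e^{u+2d},e^{u+3d}$. Index the shapes by $(j,l)$ and set
\[
\gamma_{jl}\lambda_{jl}=(-1)^jz_l\sqrt{q_l^2-p_j^2},\qquad(z_1,z_2)\in\R^2.
\]
Then $B_{\lambda,q_l}(q_l)=0$ for $l=1,2$. The remaining conditions $A_{\lambda,p_j}(p_j)=0$ read
\[
\sum_{l=1}^2z_lq_l^2\,R(p_j/q_l)=0\quad(j=1,2),\qquad\text{where }R(x)=\sqrt{1-x^2}\;\EE(x,1).
\]
With $h(u)=\log R(e^{-u})$, this system has a nonzero solution if and only if
\[
D(u,d):=h(u)-h(u+d)-h(u+2d)+h(u+3d)=0.
\]

The function $h$ is smooth on $(0,\infty)$. It tends to $-\infty$ at $0$, so it is not convex. As $x\downarrow0$, monotone convergence gives
\[
\frac{\EE(x,1)-1}{x^2}=\int_0^{\pi/2}\frac{\cos^2\vartheta}{\sqrt{x^2\cos^2\vartheta+\sin^2\vartheta}+\sin\vartheta}\dd\vartheta\longrightarrow+\infty.
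\]
So $h$ tends to $0$ at infinity through positive values. A concave function with a finite limit at $+\infty$ is nondecreasing, so $h$ is not concave either.

Thus $h''$ takes both signs. Since $D(u,d)=2d^2h''(u)+O(d^3)$, the function $D(\cdot,d)$ has a zero for every small $d>0$. At this zero, \eqref{eq:cond} holds with $n=2$ for some $\lambda\neq0$. This completes the proof of Theorem~\ref{th:main}.\qed

\begin{remark}
In all these examples, the rates can be chosen arbitrarily close to a given $g<(\rmax-\rmin)/T$. Hence they can be made to satisfy \eqref{R} for any prescribed size range and horizon.
\end{remark}

\section{Limits of the inversion methods}\label{sec:limits}

\subsection{Nearly invisible distributions}\label{sec:osc}

Assume \eqref{R}, so that the interval $I=(\max_i\tau_i^-,\min_i\tau_i^+-T)$ is not empty. Fix a nonzero $\zeta\in C_c^\infty(I)$ with $\zeta\geq0$, and $\lambda\in\C^N$ with $|\lambda|=1$ and $\beta(\lambda)=\beta$. Define
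\[
F^\xi(\tau)=\zeta(\tau)\re\big(\lambda e^{\ii\xi\tau}\big),\qquad\xi\geq1.
\]
The corresponding PSDs vanish near $\rmin$ and $\rmax$ for all $t\in[0,T]$.

\begin{proposition}\label{prop:osc}
As $\xi\to\infty$, $\|F^\xi\|_{H^s}\asymp\xi^s$ for every $s\in\R$, and $\|\obs F^\xi\|_Y\lesssim\xi^{-\beta}$.
\end{proposition}

\begin{proof}
The first estimate holds in $H^s(\R)$ by Fourier transform. It passes to the restriction norms because the supports lie in a fixed compact subset of the open intervals.

By \eqref{eq:age}, $\obs F^\xi=\sum_i\int F_i^\xi-PF^\xi$, and the first term is $O(\xi^{-\infty})$. By \eqref{eq:planch},
\[
\|PF^\xi\|^2=\frac1{4\pi}\int_0^T\!\!\int_0^\infty|\Phi_\lambda Z_++\Phi_{\bar\lambda}Z_-|^2\dd\omega\dd t,
\qquad Z_\pm=\int(t+\tau)^{1/2-\ii\omega}e^{\pm\ii\xi\tau}\zeta(\tau)\dd\tau.
\]
The functions $\Phi_\lambda$ and $\Phi_{\bar\lambda}$ are bounded, and the phase of $Z_\pm$ has derivative $\pm\xi-\omega/(t+\tau)$. Integration by parts gives, uniformly in $t$, $Z_-=O((\xi+\omega)^{-\infty})$ for all $\omega\geq0$, and $Z_+=O(\xi^{-\infty})$ for $\omega\leq\frac12\xi\inf I$. For larger $\omega$, Lemma~\ref{lem:symbol} gives $|\Phi_\lambda(\omega)|\lesssim\xi^{-\beta}$, while $\int|Z_+|^2\dd\omega\lesssim1$ by the Mellin--Plancherel formula.
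\end{proof}

This proves Theorem~\ref{th:loss}(ii).

\begin{remark}
Exact resonance is exceptional, but it also limits nearby mixtures. Fix the $\eta_i$, and rates $g=(g_i)$ satisfying \eqref{R}. Suppose that $\|\psi_0\|_{H^{-\beta'}}\leq C\|\obs\psi_0\|_Y$ holds, with one constant $C$, along a sequence of rates tending to $g$. Apply it to $F^\xi$, pass to the limit in the rates, and let $\xi\to\infty$. This shows that $\beta'$ is at least the exponent of $g$. In particular, the constant in the generic $H^{-2}$ estimate blows up near such a mixture whenever its exponent exceeds $2$.
\end{remark}

\subsection{Estimation from a noisy CLD}

The next result applies to every method, linear or not, including Tikhonov regularization with a positivity constraint.

\begin{corollary}\label{cor:noise}
Assume \eqref{R} and let $s>0$. Let $\mathcal C_s$ be the set of nonnegative $\psi_0$ with $\|\psi_0\|_{H^s}\leq1$. As $\delta\to0$,
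\[
\inf_{\mathcal R:Y\to X}\ \sup\Big\{\|\mathcal R(Q^\delta)-\psi_0\|_X:\ \psi_0\in\mathcal C_s,\ \|Q^\delta-\obs\psi_0\|_Y\leq\delta\Big\}\asymp\delta^{s/(s+\beta)}.
\]
\end{corollary}

\begin{proof}
For the upper bound, let $\mathcal R$ return any element of $\mathcal C_s$ compatible with the data. The error has $H^s$ norm at most $2$, and $H^{-\beta}$ norm at most $2C\delta$ by Theorem~\ref{th:loss}(i). Interpolation gives the rate.

For the lower bound, consider the two states with components $\kappa(\zeta\pm\xi^{-s}F_i^\xi)$. For a small fixed $\kappa>0$ and all large $\xi$, they belong to $\mathcal C_s$ and their distance is $\asymp\xi^{-s}$. Their outputs differ by $O(\xi^{-s-\beta})$. For a suitable $\xi\asymp\delta^{-1/(s+\beta)}$, both are compatible with the same data.
\end{proof}

\subsection{Back and Forth Nudging algorithm}

Let $\obs_t\psi_0=Q(t,\cdot)$. Carried back to time $0$ along the characteristics, the errors of the forward and backward observers of \cite[Section 4.2]{BS1}, fed with exact data, solve
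\begin{equation}\label{eq:bfn}
\dot z=-\mu\,\obs_t^*\obs_tz\quad\text{(from $0$ to $T$)},\qquad
\dot z=\mu\,\obs_t^*\obs_tz\quad\text{(from $T$ to $0$)}.
\end{equation}
After our change of time, the gain $\mu$ is a fixed positive continuous function of $t$. The periodic interval used in \cite{BS1} may be larger than $J_i$. The extra part of the state never reaches the size range and is not modified by the algorithm, so we omit it. Let $e_n\in X$ be the error on $\psi_0$ after $n$ back and forth cycles.

\begin{corollary}\label{cor:bfn}
Assume \eqref{R} and let $0<s\leq\beta$. For every fixed gain, as $n\to\infty$,
\[
\sup\big\{\|e_n\|_X:\ \|e_0\|_{\widetilde H^s}\leq1\big\}\asymp n^{-s/(2\beta)}.
\]
\end{corollary}

\begin{proof}
Let $S$ be the forward propagator of \eqref{eq:bfn}. The inner product of a forward and a backward solution is constant, so the backward propagator is $S^*$. As in \cite{haine,BASG}, $e_n=(1-L)^ne_0$ with $L=1-S^*S$.

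Let $z$ be the forward solution with $z(0)=e$, and let $y(t)=\obs_tz(t)$. Then
\[
\langle Le,e\rangle=2\int_0^T\mu(t)\|y(t)\|^2\dd t,\qquad
y(t)+\int_0^t\mu(t')\obs_t\obs_{t'}^*y(t')\dd t'=\obs_te.
\]
The second equation is a Volterra equation with bounded kernel, so $\|y\|_Y\asymp\|\obs e\|_Y$. Therefore $0\leq L\leq1$ and $\|L^{1/2}e\|_X\asymp\|\obs e\|_Y$.

Jensen's inequality for the spectral measure of $L$ gives
\[
\|e_n\|_X\geq\|e_0\|_X\big(1-\langle Le_0,e_0\rangle/\|e_0\|_X^2\big)^n.
\]
Take $e_0=F^\xi/\|F^\xi\|_{\widetilde H^s}$ with $\xi=n^{1/(2\beta)}$. By Proposition~\ref{prop:osc}, the right-hand side is $\gtrsim\xi^{-s}(1-O(1/n))^n$. This is the lower bound.

For $x\in X$, duality and Theorem~\ref{th:loss}(i) give
\[
|\langle e_n,x\rangle|\leq\|e_0\|_{\widetilde H^\beta}\|(1-L)^nx\|_{H^{-\beta}}
\lesssim\|e_0\|_{\widetilde H^\beta}\|L^{1/2}(1-L)^nx\|_X\leq n^{-1/2}\|e_0\|_{\widetilde H^\beta}\|x\|_X.
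\]
Interpolation with $\|e_n\|_X\leq\|e_0\|_X$ gives the upper bound.
\end{proof}

Take $s=2$, the regularity used in \cite{BS1}, and assume \eqref{R}. For the two shapes considered there, a worst-case accuracy $\varepsilon$ requires a noise level of order $\varepsilon^2$, and of the order of $\varepsilon^{-2}$ BFN cycles. For the mixture \eqref{eq:example}, it requires a noise level $\lesssim\varepsilon^{(m+7)/4}$ and a number of cycles $\gtrsim\varepsilon^{-(m+3)/2}$.

\section{Conclusion}

For distinct spheroidal shapes with proportional, size-independent growth rates, the time-resolved CLD determines the PSDs with a finite loss of derivatives. On a wide enough size range, the worst loss with $N$ shapes is of order $\sqrt N$. Consequently, at fixed Sobolev regularity, no inversion method has a H\"older exponent independent of $N$, and no polynomial rate of BFN holds for all $N$.

The two bounds in \eqref{eq:main} differ asymptotically by a factor of two, and we have not determined the sharp constant. Non-proportional and size-dependent growth rates are not covered by this analysis.

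\appendix

\section{Stability analysis}\label{app}

This appendix contains the proof of Theorem~\ref{th:loss}(i). We first obtain the inequality up to compact terms, away from the ends of the size range and then in general. We then remove the compact terms. We write $\|\cdot\|_s$ for the norm of $H^s(\R)$.

We use the standard pseudodifferential calculus on $\R$ \cite[Chapters 2--3]{kumano}. An amplitude $a(\tau,\tau',\xi)$ has order $p$ if each derivative involving $l$ differentiations in $\xi$ is uniformly $O((1+|\xi|)^{p-l})$. The operator with kernel $\frac1{2\pi}\int e^{\ii(\tau-\tau')\xi}a\dd\xi$ then maps $H^s(\R)$ to $H^{s-p}(\R)$. Its symbol is $a(\tau,\tau,\xi)$ modulo order $p-1$, and symbols multiply under composition modulo one order less. Its composition with a Fourier multiplier of order zero has order $-\infty$ if the two $\xi$-supports have bounded intersection.

\begin{proposition}\label{prop:int}
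Let $I\subset(0,\infty)$ be a compact interval. Every $\R^N$-valued finite measure $f$ supported in $I$ satisfies
\[
\|f\|_{-\beta}\lesssim\|Pf\|+\|f\|_{-\beta-1}.
\]
\end{proposition}

\begin{proof}
Since $\beta>1/2$ and the $K_i$ are continuous, we may mollify $f$, enlarge $I$ slightly, and assume that $f$ is smooth.

\emph{An adapted basis.} By Lemma~\ref{lem:symbol}, the sets $\{\lambda:\beta(\lambda)\geq b\}$ form a decreasing family of subspaces of $\C^N$. Choose a basis $\lambda^1,\dots,\lambda^N$ containing a basis of each of them. Set $\beta_j=\beta(\lambda^j)\in[3/2,\beta]$ and $b_{j,v}=b_{\lambda^j,v}$. Let $d_j\in\C^V$ be the vector of the coefficients of $\omega^{-\beta_j}$ in the $b_{j,v}$.

The vectors $d_j$ with a common value of $\beta_j$ are linearly independent. Otherwise, a nontrivial combination of the corresponding $\lambda^j$ would have a larger exponent, and so would lie in the span of other basis vectors.

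Write $f=\sum_j\lambda^jh_j$ and $h=(h_j)$. Take smooth cutoffs with values in $[0,1]$: a nonzero $\chi\in C_c^\infty(0,T)$, and $\chi_1$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Insert $\frac12\chi(t)\chi_1(\omega)$ in \eqref{eq:planch} and expand the square. This bounds $\|Pf\|^2$ from below by
\[
\sum_{j,j'}\sum_{v,v'}\iint\mathcal N_{jj'}^{vv'}(\tau,\tau')\,h_{j'}(\tau')\overline{h_j(\tau)}\dd\tau'\dd\tau,
\]
where
\[
\mathcal N_{jj'}^{vv'}=\frac1{2\pi}\iint e^{\ii\omega\varphi}\chi(t)\sqrt{(t+\tau)(t+\tau')}\,\big(\chi_1\overline{b_{j,v}}\,b_{j',v'}\big)(\omega)\dd\omega\dd t,
\qquad\varphi=\log\frac{v(t+\tau)}{v'(t+\tau')}.
\]
All these integrals converge absolutely.

\emph{Different speeds.} Let $v\neq v'$. Near $\tau=\tau'$, the phase $\varphi$ does not vanish, and we integrate by parts in $\omega$. For $\tau\neq\tau'$, we have $\partial_t\varphi\neq0$, and we integrate by parts in $t$. Each integration gains a factor $\omega^{-1}$. Hence these kernels are smooth on $(0,\infty)^2$, and they contribute $O(\|h\|_{-\beta-1}^2)$.

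\emph{Equal speeds.} For $v=v'$, we have $\varphi=(\tau-\tau')\rho$, with
\[
\rho=\int_0^1\frac{\mathrm du}{t+\tau'+u(\tau-\tau')}>0.
\]
Substitute $\xi=\omega\rho$. These terms add up to $\langle\mathcal Nh,h\rangle$, where $\mathcal N$ is the matrix pseudodifferential operator with amplitudes
\[
a_{jj'}(\tau,\tau',\xi)=\sum_{v\in V}\int\chi(t)\frac{\sqrt{(t+\tau)(t+\tau')}}{\rho}\big(\chi_1\overline{b_{j,v}}\,b_{j',v}\big)(\xi/\rho)\dd t.
\]
They have order $-\beta_j-\beta_{j'}$ and vanish for $\xi\leq0$. To define them for all real $\tau,\tau'$, we compose both variables with a smooth map $\R\to(0,\infty)$ that is the identity on $I$ and is constant near $\pm\infty$.

For $\xi\geq1$, modulo order $-\beta_j-\beta_{j'}-\frac12$, we have $a_{jj'}(\tau,\tau,\xi)=\xi^{-\beta_j-\beta_{j'}}\mathsf G_{jj'}(\tau)$. The Hermitian matrix $\mathsf G$ is given, with the same extension in $\tau$, by
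\[
\sum_{j,j'}\mathsf G_{jj'}(\tau)z_{j'}\overline{z_j}=\int\chi(t)\Big|\sum_jz_j(t+\tau)^{1-\beta_j}d_j\Big|^2\dd t.
\]
Distinct powers of $t+\tau$ are linearly independent on every interval, and the $d_j$ attached to one power are independent. So $\mathsf G$ is positive definite. By compactness, $\mathsf G\geq\kappa$ for some $\kappa>0$, uniformly in $\tau$.

\emph{The elliptic estimate.} Let $h^+$ and $h^-$ be the positive and negative frequency parts of $h$. Let $\Pi$ be a smooth function equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$, and let $D=-\ii\partial_\tau$. We have $h^-=\Pi(-D)h^-$, and both $\mathcal N\Pi(-D)$ and $\Pi(-D)\mathcal N$ have order $-\infty$. Hence
\[
\langle\mathcal Nh,h\rangle=\langle\mathcal Nh^+,h^+\rangle+O(\|h\|_{-\beta-1}^2).
\]
Let $\Lambda$ be the diagonal operator with entries $(1+D^2)^{\beta_j/2}$, and let $u=\Lambda^{-1}h^+$. The operator $\Lambda\mathcal N\Lambda-\mathsf G\,\Pi(D)$ has order $-1/2$, and $\Pi(D)u=u$. Therefore
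\[
\re\langle\mathcal Nh^+,h^+\rangle\geq\kappa\|u\|_0^2-C\|u\|_{-1/2}\|u\|_0\geq\frac\kappa2\|u\|_0^2-C'\|h\|_{-\beta-1}^2.
\]
Finally, $\|u\|_0\geq\|h^+\|_{-\beta}\asymp\|f^+\|_{-\beta}$, and $\|f^+\|_{-\beta}^2=\frac12\|f\|_{-\beta}^2$ because $f$ is real.
\end{proof}

We now include the crystals that enter or leave the size range. Until the last step, we assume that
\begin{equation}\label{eq:short}
T<\min_i(\tau_i^+-\tau_i^-).
\end{equation}
The component $F_i$ is defined on $\mathcal J_i=(\tau_i^--T,\tau_i^+)$. Let $I_i=[\tau_i^-,\tau_i^+-T]$, and let $\Psi_i$ be the primitive of $F_i$ on $\mathcal J_i$ with zero mean on $I_i$. Split it into a core part $\Psi_i^c=\Psi_i\mathbf 1_{I_i}$ and an edge part $\Psi_i^e=\Psi_i\mathbf 1_{\mathcal J_i\setminus I_i}$, both extended by zero to $\R$. Then $f_i=(\Psi_i^c)'$ is a finite measure on $I_i$ with total mass zero. Set
\[
\|F\|_*=\|\Psi^e\|_0+\|f\|_{-\beta}.
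\]
We have $F_i=(\Psi_i^e)'+f_i$ on $\mathcal J_i$, and $\beta\geq1$. Hence $\|F\|_{H^{-\beta}}\lesssim\|F\|_*$, and $\|\cdot\|_*$ is a norm on $X$.

\begin{proposition}\label{prop:comp}
Assume \eqref{eq:short}. If $\|F^n\|_*$ is bounded and $\obs F^n\to0$ in $Y$, then $(F^n)$ has a subsequence that is Cauchy for $\|\cdot\|_*$.
\end{proposition}

\begin{proof}
By \eqref{eq:Q}, each $K_i(\ell,\cdot)$ is absolutely continuous and nonincreasing, with values in $[0,1]$. Integrate by parts in \eqref{eq:age}. Since $f_i$ has mass zero, we get
\begin{equation}\label{eq:ibp}
\begin{aligned}
(Q+Pf)(t,\ell)=\sum_i\Big[&k_i(\ell,\rmax)\Psi_i^e(\tau_i^+-t)-k_i(\ell,\rmin)\Psi_i^e(\tau_i^--t)\\
&-\int_{\tau_i^-}^{\tau_i^+}\partial_yK_i(\ell,y)\Psi_i^e(y-t)\dd y\Big].
\end{aligned}
\end{equation}
As $\int|\partial_yK_i|\dd y\leq1$, the right-hand side has norm $\lesssim\|\Psi^e\|_0$ in $Y$. Moreover, $Pf=0$ for $\ell\geq\lmax$. Proposition~\ref{prop:int} gives
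\begin{equation}\label{eq:core}
\|f\|_{-\beta}\lesssim\|Q\|_Y+\|\Psi^e\|_0+\|f\|_{-\beta-1}.
\end{equation}

The $2N$ functions $k_i(\cdot,\rmin)$ and $k_i(\cdot,\rmax)$ are linearly independent on $(0,\lmax)$. Indeed, they all equal $1$ at $\lmax$, so a relation with coefficients $\lambda$ gives the same relation between the functions $1-k_i$ on $(0,\infty)$. By \eqref{eq:mellin}, $\Phi_\lambda=0$ for the family of the $2N$ distinct pairs $(r,\eta_ir)$, $r\in\{\rmin,\rmax\}$. If $\lambda\neq0$, Lemmas~\ref{lem:cheb} and~\ref{lem:symbol} show that $\omega^{\beta(\lambda)}\Phi_\lambda(\omega)$ is a nonzero trigonometric sum plus $o(1)$, which is a contradiction.

We can therefore choose $2N$ functions $\phi\in C_c^\infty(0,\lmax)$ dual to this family. For each of them,
\[
y\mapsto\int K_i(\ell,y)\phi(\ell)\dd\ell=\int K_i(x,1)\phi(xy)\,y\dd x
\]
is smooth. Test \eqref{eq:ibp} against these functions. The first two terms in the bracket return $\pm\Psi_i^e(\tau_i^\pm-t)$ for $t\in(0,T)$, that is, all of $\Psi^e$. The integral term gives $\mathcal H\Psi^e$, where $\mathcal H$ is a Hilbert--Schmidt operator. The term $Pf$ gives $O(\|f\|_{-\beta-1})$. Together with \eqref{eq:core}, this yields
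\[
\|F\|_*\lesssim\|Q\|_Y+\|\mathcal H\Psi^e\|_{L^2}+\|f\|_{-\beta-1}.
\]
Along a subsequence, $\mathcal H\Psi^{e,n}$ converges in $L^2$, and $f^n$ converges in $H^{-\beta-1}(\R)$ by Rellich's theorem. Apply the last inequality to differences.
\end{proof}

\begin{proposition}\label{prop:uniq}
Assume \eqref{eq:short}. If $F_i\in C^\infty(\overline{\mathcal J_i})$ for all $i$ and $\obs F=0$, then $F=0$.
\end{proposition}

\begin{proof}
We follow the scheme of \cite{BLR}. By Proposition~\ref{prop:comp} and Riesz's theorem, the space of such $F$ has finite dimension. It is stable under differentiation, because $\obs F'=-\partial_t\obs F$ by \eqref{eq:age}. If it is nonzero, its complexification contains an eigenvector $F_i(\tau)=z_ie^{p\tau}$ with $z\neq0$. We discard the shapes with $z_i=0$. The remaining functions $\psi_{0,i}$ are continuous and nowhere zero.

Consider the complex measure
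\[
\sigma(E)=\sum_i\int_{\rmin}^{\rmax}\mathbb P(rW_i\in E)\,\psi_{0,i}(r)\dd r.
\]
By continuity, $Q(0,\cdot)=0$. Its value at $\lmax$ is the total mass of $\sigma$. Hence, by \eqref{eq:Q}, $\int(1-\ell^2/4x^2)_+^{1/2}\sigma(\mathrm dx)=0$ for all $\ell>0$. Since $M$ does not vanish, the Mellin transform gives $\sigma=0$.

Suppose that the largest remaining aspect ratio $\eta_i$ exceeds $1$. For $x$ slightly below $\eta_i\rmax$, only this shape contributes to $\sigma((x,\infty))$. Its weight $\mathbb P(rW_i>x)$ is positive exactly for $r>x/\eta_i$. Since $\psi_{0,i}(\rmax)\neq0$, we get $\sigma((x,\infty))\neq0$. If the smallest remaining aspect ratio $\eta_i$ is below $1$, the same argument applies to $\sigma((0,x))$ with $x$ slightly above $\eta_i\rmin$. Otherwise only a sphere remains, and $\sigma$ has a nonzero density. Each case is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:loss}(i)]
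First assume \eqref{eq:short}. We show that $\|F\|_*\lesssim\|\obs F\|_Y$. If not, there is a sequence with $\|F^n\|_*=1$ and $\obs F^n\to0$. By Proposition~\ref{prop:comp}, we may assume that $\Psi^{e,n}\to\Psi^e$ in $L^2$ and $f^n\to f$ in $H^{-\beta}(\R)$, with $\|\Psi^e\|_0+\|f\|_{-\beta}=1$. The primitives $\Psi_i^{c,n}$ of $f_i^n$ converge to a distribution $\Psi_i^c$ supported in $I_i$, with zero integral and derivative $f_i$. Set $F=(\Psi^e+\Psi^c)'$.

Let $0<\varepsilon<T$ and let $\upsilon\in C_c^\infty(0,\varepsilon)$ be a mollifier. The functions $F_i^n*\upsilon$ converge uniformly to the smooth function $F_i*\upsilon$ on $[\tau_i^--T+\varepsilon,\tau_i^+]$. By \eqref{eq:age}, the output of $F^n*\upsilon$ on $(0,T-\varepsilon)$ is
\[
\int(\obs F^n)(t+u,\ell)\,\upsilon(u)\dd u,
\]
which tends to zero in $L^2$. Proposition~\ref{prop:uniq}, with horizon $T-\varepsilon$, gives $F_i*\upsilon=0$ on these intervals. Letting $\varepsilon\to0$, we obtain $F_i=0$ on $\mathcal J_i$.

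Thus $\Psi_i^e+\Psi_i^c$ is constant on $\mathcal J_i$. Since $\Psi_i^e$ is a function that vanishes on $I_i$, the distribution $\Psi_i^c$ equals this constant times $\mathbf 1_{I_i}$. Its integral is zero, so the constant is zero. Hence $\Psi^e=0$ and $f=0$, a contradiction.

For a general $T$, divide $[0,T]$ into windows $[t_0,t_0+T_0]$ whose common length $T_0$ satisfies \eqref{eq:short}. Each window controls $F_i$ in $H^{-\beta}((\tau_i^--T_0-t_0,\tau_i^+-t_0))$. Consecutive intervals overlap, and their union is $\mathcal J_i$. Gluing extensions with a partition of unity gives the inequality on $\mathcal J_i$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{agimelen} O.~S. Agimelen, P.~Hamilton, I.~Haley, A.~Nordon, M.~Vasile, J.~Sefcik, and A.~J. Mulholland. Estimation of particle size distribution and aspect ratio of non-spherical particles from chord length distribution. \emph{Chem. Eng. Sci.}, 123:629--640, 2015.

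\bibitem{AB} D.~Auroux and J.~Blum. Back and forth nudging algorithm for data assimilation problems. \emph{C. R. Math. Acad. Sci. Paris}, 340:873--878, 2005.

\bibitem{BLR} C.~Bardos, G.~Lebeau, and J.~Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. \emph{SIAM J. Control Optim.}, 30:1024--1065, 1992.

\bibitem{BASG} L.~Brivadis, V.~Andrieu, U.~Serres, and J.-P. Gauthier. Luenberger observers for infinite-dimensional systems, back and forth nudging, and application to a crystallization process. \emph{SIAM J. Control Optim.}, 59:857--886, 2021.

\bibitem{BS1} L.~Brivadis and L.~Sacchelli. New inversion methods for the single/multi-shape CLD-to-PSD problem with spheroid particles. arXiv:2012.08287, 2020.

\bibitem{BS2} L.~Brivadis and L.~Sacchelli. Approximate observability and back and forth observer of a PDE model of crystallisation process. arXiv:2103.11656, 2021.

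\bibitem{CHM} S.~N. Chandler-Wilde, D.~P. Hewett, and A.~Moiola. Interpolation of Hilbert and Sobolev spaces: quantitative estimates and counterexamples. \emph{Mathematika}, 61:414--443, 2015.

\bibitem{cruz} L.~M. Cruz-Orive. Particle size-shape distributions: the general spheroid problem, I. \emph{J. Microsc.}, 107:235--253, 1976.

\bibitem{EHN} H.~W. Engl, M.~Hanke, and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.

\bibitem{erdelyi} A.~Erd\'elyi. \emph{Asymptotic Expansions}. Dover, 1956.

\bibitem{haine} G.~Haine. Recovering the observable part of the initial data of an infinite-dimensional linear system with skew-adjoint generator. \emph{Math. Control Signals Systems}, 26:435--462, 2014.

\bibitem{KS} S.~Karlin and W.~J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.

\bibitem{kellerer} A.~M. Kellerer. Chord-length distributions and related quantities for spheroids. \emph{Radiat. Res.}, 98:425--437, 1984.

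\bibitem{kumano} H.~Kumano-go. \emph{Pseudo-Differential Operators}. MIT Press, 1981.

\bibitem{RTW} K.~Ramdani, M.~Tucsnak, and G.~Weiss. Recovering the initial state of an infinite-dimensional system using observers. \emph{Automatica}, 46:1616--1625, 2010.

\bibitem{JJV} T.~van der Jagt, G.~Jongbloed, and M.~Vittorietti. Stereological determination of particle size distributions for similar convex bodies. \emph{Electron. J. Stat.}, 18:742--774, 2024.

\end{thebibliography}

\end{document}
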